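\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}

\title{Crowdsourced Outcome Determination\\ without Budget Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decentralized prediction market is settled by arbiters who may own shares in it. Freeman, Lahaie and Pennock showed that trading fees can pay for truthful arbitration when the fee revenue is at least $2\bar n/\delta$, where $\bar n$ bounds each arbiter's position and $\delta$ measures the correlation of the arbiters' signals. We remove the dependence on both parameters. In our mechanism an arbiter may deposit her shares, which are then settled as if her own vote had favored them. With $m$ arbiters and a market that opens at even odds, every fee above $2/m$ finances truthful arbitration, for all budgets, volumes and liquidities and all $\delta>0$. As few as four arbiters need to be consulted. We prove that the threshold $2/m$ is optimal among mechanisms that cannot fine arbiters, and compare the resulting fees with those previously required.
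\end{abstract}

\section{Introduction}

A prediction market turns trades into a forecast, and it can do so only if traders expect their securities to be settled correctly. Decentralized platforms leave settlement to a vote among arbiters. Since trading is anonymous, an arbiter may have a large position in the market that she is asked to judge.

\citet{flp}, henceforth FLP, address this conflict by settling each share at the fraction of positive votes and spending the trading fees on peer prediction rewards. Let $f$ be the fee rate and $M$ the amount on which it is charged. Their main theorem states that truthful voting needs no outside subsidy if
\begin{equation}\label{eq:flp}
fM\ \ge\ \frac{2\bar n}{\delta}.
\end{equation}
Here $\bar n$ is the largest number of shares that an arbiter's budget can buy, and $\delta\in(0,1]$ measures how much one arbiter's signal says about another's. This guarantee has three limitations.

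The first is the \emph{budget bound}. A single wealthy arbiter invalidates~\eqref{eq:flp}, and an anonymous market cannot enforce a limit on positions. The second is \emph{question clarity}. The required revenue diverges as $\delta\to0$, although unclear questions are a main reason for using fractional payoffs. The third is \emph{scale}. As FLP observe, recruiting more arbiters does nothing to relax their condition.

We overcome all three by adding one optional step. Before the vote, an arbiter may hand in shares that she owns, and these are settled as though her report had been the one best for them. We show that with $m$ arbiters and $V$ outstanding shares it suffices that
\begin{equation}\label{eq:ours}
fM\ >\ \min\Big\{\bar n,\ \frac Vm\Big\},
\end{equation}
where $\bar n=\infty$ is allowed (Theorem~\ref{thm:main}). The right side is always smaller than that of~\eqref{eq:flp} by a factor of at least $2/\delta$. Moreover, $V\le 2M$ in any market that opens at price $1/2$, so~\eqref{eq:ours} holds whenever
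\[
f>\frac2m .
\]
A large $m$ does not require a large vote: the same guarantee holds when only four suitably sampled arbiters are asked to report.

The threshold $2/m$ cannot be lowered by any mechanism that does not fine arbiters, even if the fraction of positive votes is replaced by another rule that respects unanimity (Theorem~\ref{thm:lower}). Some step like the deposit is also needed. If settlement is proportional and payments depend only on the votes, then~\eqref{eq:flp} is within a factor of two of the best possible (Theorem~\ref{thm:blind}).

\paragraph{Related Work.}
The closest work is that of FLP, which builds on the two-agent model of \citet{cd}. We keep their market, fee, belief model and peer prediction score. \citet{goela,goelb} study peer prediction with outcome-dependent incentives to lie, and also proceed by scaling the rewards until they outweigh an outside incentive of known size. \citet{wyp} bound the manipulation of a decision in terms of the ratio of competing incentives to the payment budget. Their impossibility result concerns interests that cannot be handed to the mechanism, as shares can. Augur \citep{augur} and the protocol of \citet{liu} secure settlement with voter capital that must grow with the value at risk, and the latter also uses a trusted review. They deliver binary settlement, which we do not, while we use neither fines nor a trusted party. \citet{skc} take a different route, resolving a market by the prediction of its last participant.

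Several of our ingredients have precedents. Paying an expert to offset her interest in a decision is the idea behind the compensation rules of \citet{boutilier}, which rely on knowledge of that interest. Making an agent's own allocation independent of her report is the principle of impartial mechanisms \citep{alon}. Holdings that can be hidden but not overstated are a classical form of partial verification \citep{gl,hmp}. Our sampling procedure is the flight phase of the cube method of \citet{dt}, and related rounding methods are used to select citizens' panels \citep{flanigan}. Our contribution is to combine these ideas into a settlement mechanism whose fee does not depend on the stakes, and to prove that this fee is optimal.

\section{Preliminaries}

Let $A=\{1,\dots,m\}$, with $m\ge2$, be a set of distinct, risk-neutral arbiters who are to judge a binary event. Arbiters and other agents trade through anonymous accounts, and one agent may have several. As in FLP, we analyze arbitration for arbitrary fixed holdings at the close of trading.

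\paragraph{Prediction markets.}
Agents trade with a market maker \citep{hanson,cp} whose cost function $C$ is convex and differentiable with $0\le C'\le1$. Any liquidity parameter is absorbed into $C$. The opening price is $p_0=C'(0)\in(0,1)$, and we write $\pi=\min\{p_0,1-p_0\}$. For the usual logarithmic market scoring rule (LMSR), $\pi=1/2$.

The market is settled at a value $\hat X\in[0,1]$. A \emph{long} share pays $\hat X$. We count a short sale together with its collateral as a \emph{short} share, which pays $1-\hat X$. When the net number of long shares is $q$, opening $z$ long shares costs $C(q+z)-C(q)$, and opening $z$ short shares costs $z+C(q-z)-C(q)$. A fee of $f$ times the cost is added. Positions are closed at the market maker's prices with no fee. Let $M$ be the total cost of all opening trades, so that the fee revenue is $fM$.

At the close there are $V^+$ long and $V^-$ short shares outstanding, and $V=V^++V^-$. Arbiter $i$ owns $n_i^+$ long and $n_i^-$ short shares. We let $\bar n\in(0,\infty]$ be a known upper bound on $n_i^++n_i^-$. For arbiters with budget $B$ who may trade repeatedly, FLP use $\bar n=B(1+f)/f$. For arbiters who trade once, they use the number of shares that $B$ can buy in a single trade.

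The market maker honors every share at the value $\hat X$. Following FLP, we do not count its bounded loss as a subsidy to arbitration. The \emph{cost of arbitration} is everything paid out beyond this settlement. A mechanism is \emph{self-financing} if this cost is at most $fM$ for every behavior of the arbiters and every outcome of its random draws.

\paragraph{Peer prediction.}
Each arbiter has access to a private signal $x_i\in\{0,1\}$, which she may consult at any time after trading ends. The signals have a joint prior $P$ with $P(x_i=1)=\mu\in(0,1)$. Given $x_i=s$, a uniformly random other arbiter has signal $1$ with probability
\[
\mu_s=\frac1{m-1}\sum_{j\ne i}P(x_j=1\mid x_i=s).
\]
The mechanism knows $\mu_0$ and $\mu_1$, and nothing else about $P$. We assume that the \emph{update strength} $\delta=\mu_1-\mu_0$ is positive. From $\mu=\mu\mu_1+(1-\mu)\mu_0$ we get
\begin{equation}\label{eq:mu}
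\mu_0=(1-\delta)\mu,\qquad \mu_1=\delta+(1-\delta)\mu .
\end{equation}

Peer prediction scores a report against the report of another agent \citep{mrz}. We use FLP's midpoint version of the 1/prior score \citep{jf}. With $c=(\mu_0+\mu_1)/2$, it is
\[
u(0,0)=c,\qquad u(1,1)=1-c,\qquad u(0,1)=u(1,0)=0 .
\]
Let $U(y\mid s)$ be the expected score of an arbiter with signal $s$ who reports $y$ against a uniformly random truthful peer. Then $U(1\mid s)-U(0\mid s)=\mu_s-c$, so
\begin{equation}\label{eq:gap}
U(s\mid s)-U(1-s\mid s)=\delta/2\qquad\text{for }s\in\{0,1\}.
\end{equation}

\section{Mechanism}

\begin{figure}[t]
\begin{framed}
\begin{enumerate}
\item Market stage. Agents trade with the market maker, paying the fee $f$ on opening trades, until the market closes.
\item Arbitration stage.
\begin{enumerate}
\item Each arbiter $i$ privately deposits any $d_i^+\le n_i^+$ of her long shares and $d_i^-\le n_i^-$ of her short shares. Let $w_i=d_i^++d_i^-$.
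\item Voting weights $\lambda$ are drawn by applying Lemma~\ref{lem:weights} to $w$, and are announced. Independently, a uniformly random ordered pair $(j_1,j_2)$ of distinct arbiters is drawn and kept secret.
\item The arbiters with $\lambda_i>0$, together with $j_1$ and $j_2$, are summoned. They simultaneously report $\hat x_i\in\{0,1\}$.
\item All shares are settled at $\hat X=\sum_i\lambda_i\hat x_i$. Arbiter $i$ receives the proceeds of her deposit and the \emph{compensation}
\[
\lambda_i\big(d_i^+(1-\hat x_i)+d_i^-\hat x_i\big).
\]
\item Each summoned arbiter $i$ receives the \emph{reward} $k\,\omega_i\,u(\hat x_i,\hat x_{\rho(i)})$. Her peer $\rho(i)$ is $j_1$, except that $\rho(j_1)=j_2$, and
\[
\omega_i=\tfrac13\big(\lambda_i+\ind[i\in\{j_1,j_2\}]\big).
\]
\end{enumerate}
\end{enumerate}
\end{framed}
\caption{Outcome determination with deposits. The parameters are a reward budget $k>0$ and a panel parameter $r\in\{1,\dots,m\}$.}
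\label{fig:mech}
\end{figure}

Figure~\ref{fig:mech} describes the mechanism. At most $r+3$ arbiters are summoned. When $r=m$ all weights equal $1/m$, and $\hat X$ is the fraction of positive reports, as in FLP.

\subsubsection*{Market stage}

The trading rules are those of FLP, but we account for them differently. An individual may buy shares very cheaply, which is why FLP's bound $B(1+f)/f$ is so large. However, long shares become cheap only after someone has paid for many short shares, and conversely. Averaged over the whole market, an outstanding share has cost at least $\pi$ (Lemma~\ref{lem:volume}). It is therefore enough to make arbitration cheap per outstanding share.

\subsubsection*{Arbitration stage}

With its compensation, a long share deposited by $i$ pays $\lambda_i+\sum_{j\ne i}\lambda_j\hat x_j$. This is what it would have paid had she reported $1$, and it is never more than \$1. Likewise, a deposited short share pays what it would have paid had she reported $0$. Depositing thus gives her everything that she could have gained by lying.

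Anonymity is no obstacle to this step. The mechanism does not need to find out who placed a trade, or whether an arbiter has further accounts. It needs only that a holder can hand in a share, as she already does when she sells or redeems it.

\begin{example}\label{ex}
Let $m=100$ and $\delta=0.2$. Suppose that the only trade is a purchase of $10{,}000$ long shares by one arbiter, at a price close to $1/2$. With equal weights, a lie gains her \$100. Condition~\eqref{eq:flp} asks for \$100{,}000, which is twenty times the money in the market. A factor of $100$ arises because the mechanism does not know whom to pay, and a factor of $2/\delta=10$ because the reward is only weakly tied to honesty. If she deposits her shares, her compensation is at most \$100, or about $2\%$ of $M$.

Now suppose that we consult only a uniformly random panel of four, with equal weights. Whenever she is drawn, her compensation can reach \$2{,}500. We avoid this by always giving her weight $0.01$, and giving weight $0.99$ to one other arbiter chosen uniformly. Everyone still has expected weight $0.01$.
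\end{example}

In general the weights must meet two requirements. The weighted sum of deposits should equal the average deposit on every draw, so that the cost is controlled. The expected weights should not depend on the deposits, so that nobody gains influence by hiding shares.

\subsection*{Analysis}

We begin with the accounting bound and the sampling procedure.

\begin{lemma}\label{lem:volume}
After any sequence of trades, $M\ge p_0V^++(1-p_0)V^-\ge\pi V$.
\end{lemma}

\begin{proof}
Let $v^+$ and $v^-$ be the current numbers of long and short shares. Each trade changes $C(v^+-v^-)+v^-$ by exactly the amount paid to the market maker, excluding fees. This amount is nonpositive for a closing trade, since $0\le C'\le1$. Summing over trades and using convexity,
\[
M\ \ge\ C(V^+-V^-)-C(0)+V^-\ \ge\ p_0(V^+-V^-)+V^- . \qedhere
\]
\end{proof}

The next lemma is a special case of the construction of \citet{dt}. We include its proof.

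\begin{lemma}\label{lem:weights}
For every $w\in\mathbb R^m$ and $r\in\{1,\dots,m\}$, one can draw $\lambda\in[0,1/r]^m$ so that $\E[\lambda_i]=1/m$ for all $i$, and every realization has at most $r+1$ nonzero coordinates and satisfies
\[
\sum_i\lambda_i=1,\qquad \sum_i\lambda_iw_i=\frac1m\sum_iw_i .
\]
\end{lemma}

\begin{proof}
Start from $\lambda=(1/m,\dots,1/m)$, and call a coordinate \emph{free} if it lies strictly between $0$ and $1/r$. While there are at least three free coordinates, choose a nonzero vector $v$ supported on three of them with $\sum_iv_i=\sum_iv_iw_i=0$. Let $\alpha,\beta>0$ be the largest numbers for which $\lambda+\alpha v$ and $\lambda-\beta v$ lie in $[0,1/r]^m$. Move to the first point with probability $\beta/(\alpha+\beta)$, and to the second otherwise.

Each step has mean zero, preserves both sums, and reduces the number of free coordinates. After at most $m$ steps, at most two coordinates are free. If none is free, exactly $r$ are nonzero. Otherwise at most $r-1$ coordinates equal $1/r$, so at most $r+1$ are nonzero.
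\end{proof}

Call an arbiter \emph{honest} if she deposits all her shares and reports her signal when summoned. A general strategy may be randomized, may base the deposit on the signal, and may base the report on the signal, the deposit and $\lambda$. For an arbiter who is not summoned, let $\hat x_i$ be the report she would have made. Then $\lambda_i=\omega_i=0$, so this convention changes no payment, and it makes $\hat x_i$ independent of $(j_1,j_2)$.

\begin{lemma}\label{lem:incentive}
Let $k>0$, and suppose that all arbiters other than $i$ are honest. For any holdings and either signal, honesty is a best response for $i$. Every strategy that misreports with positive probability is strictly worse.
\end{lemma}

\begin{proof}
Fix a strategy for $i$, and condition throughout on $x_i=s$. The other deposits are constants, so $(d_i^+,d_i^-,\lambda,\hat x_i)$ is independent of $x_{-i}$. Applying Lemma~\ref{lem:weights} for each value of her deposit gives $\E[\lambda_j]=1/m$ for every $j$.

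Her income from shares and compensation equals $F_i-L_i$, where
\begin{align*}
F_i&=n_i^+\Big(\lambda_i+\sum_{j\ne i}\lambda_jx_j\Big)+n_i^-\Big(\lambda_i+\sum_{j\ne i}\lambda_j(1-x_j)\Big),\\
L_i&=\lambda_i\Big((n_i^+-d_i^+)(1-\hat x_i)+(n_i^--d_i^-)\hat x_i\Big).
\end{align*}
We have $L_i\ge0$, with equality if she deposits everything. By independence,
\begin{equation}\label{eq:value}
\E[F_i]=n_i^+\,\frac{1+(m-1)\mu_s}{m}+n_i^-\,\frac{1+(m-1)(1-\mu_s)}{m},
\end{equation}
which does not depend on her strategy.

Now consider her reward, and fix $l\ne i$. We have $\rho(i)=l$ exactly when $j_1=l$ or $(j_1,j_2)=(i,l)$. This has probability $\frac1m+\frac1{m(m-1)}=\frac1{m-1}$. We have both $\rho(i)=l$ and $i\in\{j_1,j_2\}$ exactly when $\{j_1,j_2\}=\{i,l\}$, which has probability $\frac2{m(m-1)}$. Hence
\[
\E\big[\omega_i\,\ind[\rho(i)=l]\ \big|\ \lambda,\hat x_i,x_{-i}\big]=\frac{\lambda_i+2/m}{3(m-1)},
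\]
which is the same for every $l$. Using~\eqref{eq:gap}, her expected reward is therefore
\[
k\,\E\Big[\frac{\lambda_i+2/m}{3}\,U(\hat x_i\mid s)\Big]
=\frac km\,U(s\mid s)-\frac{k\delta}{6}\,\E\Big[\Big(\lambda_i+\frac2m\Big)\ind[\hat x_i\ne s]\Big].
\]
So her expected payoff is a constant minus two nonnegative terms. Honesty makes both terms zero, and misreporting with positive probability makes the second positive.
\end{proof}

The lemma holds however small $k$ is, because the reward no longer has to outweigh a stake. It remains to bound the cost.

\begin{lemma}\label{lem:cost}
For all deposits, reports and random draws, the cost of arbitration is at most
\[
k+\frac1m\sum_{i\in A}(n_i^++n_i^-)\ \le\ k+\min\{\bar n,V/m\}.
\]
\end{lemma}

\begin{proof}
The rewards total at most $k$, since $u\le1$ and $\sum_i\omega_i=1$. The compensation totals at most $\sum_i\lambda_iw_i$, which equals $\frac1m\sum_iw_i$ by Lemma~\ref{lem:weights}. Finally, $w_i\le n_i^++n_i^-\le\bar n$, and the arbiters own at most $V$ shares in all.
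\end{proof}

Together the lemmas give our main result.

\begin{theorem}\label{thm:main}
Let $\delta>0$ and $r\in\{1,\dots,m\}$. Suppose that
\[
fM>\min\{\bar n,V/m\},
\]
and take any $k$ with $0<k\le fM-\min\{\bar n,V/m\}$. Then the mechanism of Figure~\ref{fig:mech} is self-financing and summons at most $r+3$ arbiters. For all holdings, honesty is a Bayes--Nash equilibrium in which misreporting is strictly suboptimal, and in this equilibrium $\E[\hat X\mid x]=\frac1m\sum_ix_i$.

The condition holds in every market with $M>0$, with no bound on budgets or holdings, provided that
\[
f>\frac1{\pi m}.
\]
For a market that opens at price $1/2$, this reads $f>2/m$.
\end{theorem}

\begin{proof}
The mechanism is self-financing by Lemma~\ref{lem:cost}, and the equilibrium claim is Lemma~\ref{lem:incentive}. Lemma~\ref{lem:weights} gives the number summoned and the expectation of $\hat X$. For the last part, Lemma~\ref{lem:volume} gives $V/m\le M/(\pi m)<fM$.
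\end{proof}

Both $M$ and $V$ are known at the close, so $k$ can be fixed before any deposit is made. The guarantee for $f>1/(\pi m)$ holds even if the arbiters are known in advance and acquire every share. They also cannot profit from compensation by buying both sides. By~\eqref{eq:value}, a long and a short share together are worth $1+1/m$ to an arbiter, whereas opening them together costs $1+f$.

Balancing the weights costs no accuracy relative to an ordinary random panel. If the signals are exchangeable, then $\E[x_i^2]=\mu$ and $\E[x_ix_j]=\mu\mu_1$ for $i\neq j$. In equilibrium $\lambda$ is independent of $x$, so
\[
\E\Big[\Big(\hat X-\frac1m\sum_ix_i\Big)^2\Big]
=\mu(1-\mu_1)\Big(\E\sum_i\lambda_i^2-\frac1m\Big)
\le\mu(1-\mu_1)\Big(\frac1r-\frac1m\Big).
\]
The right side is the mean squared error of a uniformly random panel of size $r$.

The construction extends to groups. Suppose that the arbiters are partitioned into \emph{blocs} of size at most $t$, unknown to the mechanism, each of which pools its shares, signals and payoffs. Allow a deposit to be signed by up to $t$ arbiters, and count it in $d_i^\pm$ for every signer $i$. Each share is still deposited and settled only once. A bloc is honest if it jointly deposits all its shares, signs nothing else, and reports truthfully.

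\begin{corollary}\label{cor:blocs}
If all other blocs are honest, a bloc gains at most $kt/m$ in expectation by deviating from honesty, whatever its holdings. If $M>0$ and $f>t/(\pi m)$, the mechanism is self-financing for all sufficiently small $k>0$.
\end{corollary}

\begin{proof}
Let the bloc $K$ own $N^+$ long and $N^-$ short shares. Then $d_i^\pm\le N^\pm$ for $i\in K$, so its income from shares and compensation is at most
\[
(N^++N^-)\sum_{i\in K}\lambda_i+\sum_{j\notin K}\lambda_j\big(N^+x_j+N^-(1-x_j)\big),
\]
with equality under honesty. Since $\E[\lambda_j\mid x]=1/m$ for all $j$ under any strategy, the expectation of this bound does not depend on the bloc's strategy. Also $\E[\omega_i\mid x]=1/m$, so its expected reward lies in $[0,kt/m]$. For the cost, $\sum_iw_i\le tV$, and the proof of Lemma~\ref{lem:cost} gives the bound $k+tV/m\le k+tM/(\pi m)$.
\end{proof}

A bloc can therefore manipulate only the peer prediction reward, which may be made as small as we wish.

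\subsection*{Lower bounds}

We now compare Theorem~\ref{thm:main} with arbitrary ways of organizing arbitration. A \emph{settlement rule} is a function $g:\{0,1\}^m\to[0,1]$, fixed before trading, that gives the intended expected payoff of a long share for each signal profile. It is \emph{unanimous} if $g(\mathbf 0)=0$ and $g(\mathbf 1)=1$. The \emph{proportional} rule is $g(x)=\frac1m\sum_ix_i$.

A \emph{scheme} specifies, for each trading record, a game among the arbiters, who know their own signals. The game may involve many rounds, chance moves and proofs of ownership. It ends with a value $\hat X$, at which the shares of non-arbiters are settled. We write arbiter $i$'s total receipts as
\[
n_i^+\hat X+n_i^-(1-\hat X)+e_i,
\]
so that the cost of arbitration is $\sum_ie_i$. We impose one requirement, which expresses anonymity and the absence of fines.
\begin{quote}
Any arbiter can follow any strategy available to an arbiter without shares. If she does so, the game unfolds as it would if her accounts belonged to a non-arbiter, and $e_i\ge0$.
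\end{quote}
A scheme \emph{implements} $g$ under $P$ if for each record there are strategies $\sigma_i(H_i,s)$, depending on the arbiter's own accounts $H_i$ and signal $s$, with two properties for every ownership of the accounts. They form a Bayes--Nash equilibrium under $P$. And for every $y\in\{0,1\}^m$, the profile $(\sigma_i(H_i,y_i))_i$ yields $\E[\hat X]=g(y)$. Our mechanism is a scheme, and it implements the proportional rule.

Define the influence of arbiter $i$ with signal $s$ by
\[
I_i(s)=\E\big[g(1,x_{-i})-g(0,x_{-i})\mid x_i=s\big].
\]

\begin{lemma}\label{lem:rent}
Suppose that a scheme implements $g$ under $P$, and let $n_i=n_i^+-n_i^-$. In equilibrium,
\begin{equation}\label{eq:rent}
\E[e_i\mid x_i=0]\ge\max\{0,n_iI_i(0)\},\qquad
\E[e_i\mid x_i=1]\ge\max\{0,-n_iI_i(1)\}.
\end{equation}
If the scheme is self-financing on every record, then for all $i$,
\begin{equation}\label{eq:infl}
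-f(1-p_0)\le I_i(0)\le fp_0,\qquad -fp_0\le I_i(1)\le f(1-p_0).
\end{equation}
\end{lemma}

\begin{proof}
Given $x_i=s$, the equilibrium payoff of $i$ is
\[
n_i^-+n_i\,\E[g(s,x_{-i})\mid x_i=s]+\E[e_i\mid x_i=s].
\]
By playing $\sigma_i(\emptyset,s')$ she obtains at least $n_i^-+n_i\,\E[g(s',x_{-i})\mid x_i=s]$. Taking $s'=s$ and $s'=1-s$ gives~\eqref{eq:rent}.

Now take a record with a single trade, which opens $z$ shares, and let $i$ own them. Every other arbiter has $e_j\ge0$, so $e_i\le fM$ always. As $z\to0$, the ratio $M/z$ tends to $p_0$ for a long trade and to $1-p_0$ for a short trade. Substituting $n_i=\pm z$ in~\eqref{eq:rent} and dividing by $z$ gives~\eqref{eq:infl}.
\end{proof}

The trade in this proof need only be small relative to the liquidity of the market. It can be large in dollars.

\begin{theorem}\label{thm:lower}
Consider a scheme that is self-financing on every record at fee $f$.
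\begin{enumerate}
\item[(a)] If it implements the proportional rule under some prior, then $f\ge1/(\pi m)$.
\item[(b)] There is a prior $P^*$ with $\mu_0=1/3$ and $\mu_1=2/3$ such that, if the scheme implements any unanimous rule under $P^*$, then $f\ge2/m$.
\item[(c)] Let $0<\mu_0<\mu_1<1$. If the scheme implements a unanimous rule $g$ under every prior with these values, then $f\ge\kappa/m$, where $\kappa>0$ depends only on $\mu_0$ and $\mu_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The proportional rule has $I_i(0)=I_i(1)=1/m$. Apply~\eqref{eq:infl}.

(b) For a probability measure $\nu$ on $[0,1]$, let $P_\nu$ be the prior that draws $\theta\sim\nu$ and then draws independent Bernoulli$(\theta)$ signals. Let $G(\theta)=\E[g(x)\mid\theta]$, a polynomial in $\theta$. Differentiating with respect to each signal's bias in turn gives the Margulis--Russo identity
\[
G'(\theta)=\sum_i\E[g(1,x_{-i})-g(0,x_{-i})\mid\theta].
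\]
Since $x_i$ is independent of $x_{-i}$ given $\theta$, under $P_\nu$ we have
\begin{equation}\label{eq:russo}
\int\theta\,G'\,d\nu=\mu\sum_iI_i(1),\qquad
\int(1-\theta)\,G'\,d\nu=(1-\mu)\sum_iI_i(0).
\end{equation}
Let $P^*=P_\nu$ for uniform $\nu$, which has $\mu=1/2$, $\mu_0=1/3$ and $\mu_1=2/3$. Unanimity, \eqref{eq:russo} and~\eqref{eq:infl} give
\[
1=\int_0^1G'(\theta)\,d\theta=\frac12\sum_i\big(I_i(0)+I_i(1)\big)\le\frac{mf}2 .
\]

(c) Here $0<\delta<1$ and $\mu=\mu_0/(1-\delta)\in(0,1)$. Call a probability measure $\nu$ on $[0,1]$ \emph{admissible} if its first two moments are $\mu$ and $\mu\mu_1$. Then $P_\nu$ has the given values of $\mu_0$ and $\mu_1$. By~\eqref{eq:infl} we have $|I_i(s)|\le f$, so~\eqref{eq:russo} yields
\begin{equation}\label{eq:adm}
\Big|\int G'\,d\nu\Big|\le mf,\qquad \Big|\int\theta\,G'\,d\nu\Big|\le mf
\end{equation}
for every admissible $\nu$. Let $\mathcal L$ be the linear span of the measures $\nu$ and $\theta\nu$ over all admissible $\nu$, where $\theta\nu$ has density $\theta$ with respect to $\nu$. We claim that $\mathcal L$ contains Lebesgue measure on $[0,1]$.

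Let $\nu_0$ put masses $\delta(1-\mu)$, $1-\delta$ and $\delta\mu$ on the points $0$, $\mu$ and $1$. It is admissible by~\eqref{eq:mu}, and all three masses are positive. For a finite signed measure $\tau$ on $[0,1]$, let $Q\tau$ be the unique signed measure on $\{0,\mu,1\}$ with the same moments of orders $0,1,2$. If $\tau\ge0$, then $\nu_0+\epsilon(\tau-Q\tau)$ is admissible for small $\epsilon>0$. Hence $\tau-Q\tau$ and $\theta(\tau-Q\tau)$ lie in $\mathcal L$. By linearity the same holds for signed $\tau$. In particular, if the moments of $\tau$ of orders $0,1,2$ vanish, then $\tau$ and $\theta\tau$ lie in $\mathcal L$.

One such measure, $\tau_0$, has masses $-1,3,-3,1$ at $0,\frac13,\frac23,1$. Its third moment is $2/9$. The moments of orders $0,1,2$ of the three measures $\nu_0,\theta\nu_0,\theta\tau_0\in\mathcal L$ are therefore
\[
(1,\ \mu,\ \mu\mu_1),\qquad \Big(\mu,\ \mu\mu_1,\ \int\theta^3d\nu_0\Big),\qquad (0,\ 0,\ 2/9).
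\]
Their determinant is $\frac29\mu(\mu_1-\mu)=\frac29\mu(1-\mu)\delta\ne0$. So some linear combination of these measures agrees with Lebesgue measure in all three moments. The difference lies in $\mathcal L$, which proves the claim.

Thus Lebesgue measure equals a finite sum $\sum_l(\alpha_l\nu_l+\beta_l\,\theta\nu_l)$ with each $\nu_l$ admissible. This representation depends only on $\mu_0$ and $\mu_1$. Integrating $G'$ and applying~\eqref{eq:adm} gives $1\le mf\sum_l(|\alpha_l|+|\beta_l|)$.
\end{proof}

Part~(a) matches Theorem~\ref{thm:main} for every prior and every opening price. Part~(b) shows that, at even odds, no other unanimous rule has a better worst-case threshold. Part~(c) shows that tailoring the rule to given interior values of $\mu_0$ and $\mu_1$ cannot improve on the order $1/m$.

Condition~\eqref{eq:ours} is also tight up to a factor of two when holdings are bounded. Let every arbiter own $h=\min\{\bar n,V/m\}$ shares, all long if $\mu\le1/2$ and all short otherwise. The proof of~\eqref{eq:rent} uses only this ownership and those in which one arbiter's shares pass to a non-arbiter. For the proportional rule it gives an expected cost of at least $\max\{\mu,1-\mu\}\,h\ge h/2$.

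Finally, a better peer prediction score could not have replaced the deposits.

\begin{theorem}\label{thm:blind}
Fix $\mu\in(0,1)$, $\delta\in(0,1]$ and $\bar n<\infty$. There is a prior with these values of $\mu$ and $\delta$ for which the following holds. Suppose that the arbiters only submit reports $\hat x$, that $\hat X=\frac1m\sum_i\hat x_i$, and that arbiter $i$ receives an expected payment $T_i(\hat x)\ge0$, where $\sum_iT_i(\hat x)\le R$ for all $\hat x$. If truthful reporting is an equilibrium whenever one arbiter holds $\bar n$ long or $\bar n$ short shares, then $R\ge\bar n/\delta$.
\end{theorem}

\begin{proof}
With probability $\delta$, let all signals equal a single Bernoulli$(\mu)$ draw. Otherwise let them be independent Bernoulli$(\mu)$ draws. Given $x_i=s$, the other signals all equal $s$ in the first case, which still has probability $\delta$. In the second case their law does not depend on $s$. So the update strength is $\delta$.

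Let $D_i(x_{-i})=T_i(1,x_{-i})-T_i(0,x_{-i})$. Truthfulness of a short holder requires $\E[D_i\mid x_i=1]\ge\bar n/m$, and that of a long holder requires $\E[D_i\mid x_i=0]\le-\bar n/m$. Subtracting,
\[
\frac{2\bar n}m\ \le\ \delta\big(D_i(\mathbf 1)-D_i(\mathbf 0)\big)\ \le\ \delta\big(T_i(\mathbf 1)+T_i(\mathbf 0)\big).
\]
Summing over $i$ gives $2\bar n\le2\delta R$.
\end{proof}

\section{Parameter Calibration}

We compare conditions~\eqref{eq:flp} and~\eqref{eq:ours} for an LMSR market that opens at price $1/2$. When agents may trade repeatedly, $\bar n=B(1+f)/f$, and FLP require $f^2/(1+f)\ge2B/(\delta M)$. Theorem~\ref{thm:main} requires only that $f^2/(1+f)>B/M$ or $f>2/m$. Table~\ref{tab} lists the resulting thresholds.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{3}{c}{FLP}&\multicolumn{3}{c}{Theorem~\ref{thm:main}, any $\delta>0$}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
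$B/M$&$\delta=1$&$\delta=0.3$&$\delta=0.1$&any $m$&$m=100$&$m=1000$\\
\midrule
$0.001$&4.6\%&8.5\%&15.2\%&3.2\%&2\%&0.2\%\\
$0.01$&15.2\%&29.4\%&55.8\%&10.5\%&2\%&0.2\%\\
$0.1$&55.8\%&122\%&273\%&37.0\%&2\%&0.2\%\\
\bottomrule
\end{tabular}
\caption{Fee thresholds when agents may trade repeatedly. The last two columns hold without any budget bound.}
\label{tab}
\end{table}

When each agent trades once and the liquidity is $b$, FLP obtain
\[
\bar n=b\big(\log((1+f)e^{B/b}-1)-\log f\big).
\]
For their example with $M=10^6$, $B=5000$, $b=1000$ and $\delta=0.3$, condition~\eqref{eq:flp} calls for a fee of about $5.3\%$. A fee of $1\%$ satisfies~\eqref{eq:ours} for every $m$.

To choose a fee from~\eqref{eq:flp}, a market creator must predict the volume, the largest budget and the clarity of the question. The rule $f>2/m$ needs only the number of arbiters. In particular, the $5\%$ fee suggested by FLP suffices for every market that opens at even odds once there are $41$ arbiters.

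\section{Conclusion}

We have determined the fee needed for truthful proportional settlement when arbiters may hold arbitrary positions and cannot be fined. The threshold is $1/(\pi m)$, or $2/m$ at even odds. Voluntary deposits reduce the cost of the conflict of interest to the average position of an arbiter, and balanced sampling preserves this cost when only a few arbiters vote.

Like FLP, we treat only stakes held in the market being settled, and we do not model the cost of obtaining a signal. Bribes and bets placed elsewhere cannot be deposited, so they must still be outweighed by the reward. Uninformative equilibria of the peer prediction score also remain. However, when $r=m$, a full deposit makes an arbiter's income from her shares independent of her report for every profile of the other reports. The score can therefore be replaced by any other, such as a multi-task score \citep{dg,shnayder}, without rescaling it to the size of the stakes. It would be interesting to find the optimal fee when arbiters must also be paid for their effort.

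\end{document}
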